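# Text, Video, or Both? The Cost of Application-Blind Peering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet access provider (IAP) carries many applications at once, and each reacts to congestion differently. A prominent net neutrality proposal lets the IAP sell quality tiers to content providers (CPs) but forbids it to discriminate by application. We determine what this restriction can cost. We extend the monopoly peering model of Wang, Xu and Ma to an arbitrary mix of traffic types. CP values are continuously distributed, have finite mean, and are independent of demand and traffic type. At a given user price and capacity, we compare application-blind tariffs with nonnegative prices against the best application-aware contracts. We show that 1) one free tier and one paid tier can deliver $1-1/e$ of the optimal user welfare, whereas free peering alone guarantees exactly $1/2$; 2) for total welfare, and for profit when the revenue curve does not rise after its peak, one tariff guarantees $1/2$, and two tariffs posted in two zones of the network guarantee $1-1/e$; 3) over these classes of markets, no number of tiers or zones improves on $1-1/e$; and 4) without any shape assumption, one tariff earns $1/6$ of the optimal profit. If capacity is instead bought at a linear cost, a constant fraction of net profit is guaranteed when prices may be negative, and no constant fraction is guaranteed otherwise.

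## I. Introduction

Internet access providers (IAPs) receive traffic from content providers (CPs) under two kinds of agreement. Settlement-free peering costs the CP nothing, while paid peering buys it a less congested path. Wang, Xu and Ma [1] asked which of the two an IAP should offer, and found that the answer depends on whether the traffic behaves like text or like video. In their model all CPs respond to congestion in the same way.

A real network carries all kinds of traffic together. If each kind calls for its own peering scheme, the IAP has a reason to identify applications and offer them different terms. This is the practice that an application-agnostic neutrality rule would forbid [2]. Under such a rule the IAP may sell several qualities, but everyone faces the same offer. Three questions follow.

- How much profit or welfare can be lost by ignoring the type of traffic?
- Which peering scheme should be used when traffic is mixed?
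- Do the answers survive changes in the distribution of CP values, or in how capacity is acquired?

Two difficulties arise. First, a CP is now described by a value and an entire congestion-response curve, so the screening problem is infinite-dimensional. Second, a tier designed for one application attracts others, which then waste capacity or avoid a higher price. The optimal schemes for separate traffic types therefore cannot simply be merged.

We compare *blind* schemes with the best *aware* scheme, which observes each CP's demand and response curve and may use any incentive-compatible contract. Under the assumptions of Section II, including independence of values from traffic types, we obtain the following for every traffic mix.

- For user welfare, pure free peering guarantees $1/2$ of the aware optimum. Adding one paid tier raises the guarantee to $1-1/e$ (Theorem 1).
- For total welfare, and for profit and weighted objectives under a condition weaker than regularity, explicit tariffs guarantee $1/2$ with one zone and $1-1/e$ with two zones (Theorem 2 and Corollary 1).
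- The constant $1-1/e$ is optimal in both theorems, even against blind schemes with arbitrarily many tiers and zones (Theorem 3).
- Without the shape condition, one tariff earns $1/6$ of the optimal profit (Theorem 4). For generalized Pareto values and a small user-side margin, blindness costs nothing (Theorem 5).
- When capacity is bought at a linear cost, a constant profit guarantee holds if the IAP may pay rebates to CPs, and fails if it may not (Theorem 6).

These results give regulators a bound on the case for application-based discrimination that does not depend on the number or nature of the applications.

## II. Network Model

We first describe the market (Section II-A), then the two classes of schemes (Section II-B), and finally the objectives (Section II-C).

### A. Users, CPs and Traffic Types

A monopoly IAP charges users $p$ per unit of traffic and bears a cost $k$ per unit. The user population is $M(p)>0$, and the average user surplus per unit of traffic is $s(p)\in(0,\infty)$.

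There is a continuum of CPs. Each has a value $v\ge0$ per unit of traffic, a demand $w$, and a gain function $G$, which we call its *traffic type*. At congestion level $\phi\in(0,1]$ it sends traffic $M(p)wG(\phi)$. Carrying traffic $d$ at level $\phi$ takes capacity $H(\phi)d$. The IAP has capacity $c>0$.

**Assumption 1.** Each $G:[0,1]\to[0,1]$ is continuous and strictly decreasing, with $G(0)=1$ and $G(1)=0$. The function $H:(0,1]\to[0,\infty)$ is continuous and strictly decreasing, and $H(\phi)\to\infty$ as $\phi\to0$.

**Assumption 2.** The value $v$ has a continuous distribution function $F$ and a finite mean, and is independent of $(w,G)$.

The model of [1] has a single $G$. Here the distribution of $(w,G)$ is arbitrary, provided total demand is finite and positive. We normalize total demand, including the factor $M(p)$, to one, and write $\mathbb E$ for the demand-weighted average over CPs.

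### B. Blind and Aware Peering Schemes

**Definition 1.** A *tier* is a pair $(\phi,q)$ of a congestion level and a per-unit price $q\ge0$. A *tariff* is a set of tiers that contains the null tier $(1,0)$ and in which almost every CP has a best tier. A CP chooses a tier to maximize $(v-q)G(\phi)$.

The IAP gives each tier the capacity that its load requires at the advertised congestion level, as in the equilibrium condition of [1]. Capacity may be left idle. A tier with $q=0$ is settlement-free peering.

**Definition 2.** A *blind scheme with $n$ zones* divides the users into $n$ groups with the same distribution of user values, and posts one tariff for the traffic of each group.

Zones can be thought of as interconnection regions. All CPs face the same terms in each zone, and the outcome is a convex combination of the outcomes of the $n$ tariffs.

**Definition 3.** An *aware scheme* observes $(w,G)$ and assigns to each reported value $v\ge0$ a lottery over congestion levels and a payment of either sign. Truthful reporting must be optimal and give nonnegative utility.

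A scheme is *feasible* if it uses capacity $C=\mathbb E[H(\phi)G(\phi)]\le c$.

### C. Objectives

Let $d=\mathbb E[G(\phi)]$ be total traffic, $P$ the peering revenue, and $\Pi$ the total CP utility. Profit is $U=(p-k)d+P$ and user welfare is $W=s(p)d$. For weights $\alpha\ge0$ and $\gamma\in[0,1]$, define

$$J=U+\alpha W+\gamma\Pi=md+P+\gamma\Pi,\qquad m=p-k+\alpha s(p).$$

Profit corresponds to $\alpha=\gamma=0$ and total welfare to $\alpha=\gamma=1$. Let $V^A$ be the supremum of $J$ over feasible aware schemes. Let $V_n$ be its supremum over feasible blind schemes with at most $n$ zones.

All statements are for a given $p$. A guarantee whose hypotheses hold at every $p$ also holds when both kinds of scheme optimize $p$.

We call $\theta=v+m$ the *gross value* of a CP and $b=q+m$ the *gross price* of a tier. Write $x_+=\max(x,0)$ and

$$b_0=m_+,\qquad Q(b)=\Pr(\theta>b),\qquad \Phi(b)=bQ(b)+\gamma\,\mathbb E(\theta-b)_+ .$$

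Thus $\Phi(b)$ is the value of $J$ in an uncongested network with gross price $b$. For profit it is the usual revenue curve. It is continuous and tends to zero as $b\to\infty$.

**Definition 4.** The *peak condition* holds if $\Phi$ has a maximizer $b^*$ over $[b_0,\infty)$ and is nonincreasing on $[b^*,\infty)$.

The condition holds for all $m$ and $\gamma$ when $F$ is *regular*, meaning that it has a positive density $f$ on an interval and $v-(1-F(v))/f(v)$ is nondecreasing. Indeed, on the support, with $v=b-m$,

$$\Phi'(b)=-f(v)\Big[\gamma b+(1-\gamma)\Big(b-\frac{1-F(v)}{f(v)}\Big)\Big],$$

and the bracket is nondecreasing. Below the support $\Phi$ is nondecreasing, and above it $\Phi=0$.

## III. Peering Schemes under Mixed Traffic

We treat user welfare in Section III-A and the objectives $J$ in Section III-B. Section III-C shows that the constant $1-1/e$ is optimal. All proofs are in the Appendix.

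### A. User Welfare

Since $W=s(p)d$, maximizing user welfare means maximizing traffic. Let $d^A$ be the supremum of $d$ over feasible aware schemes. Let $d_{\rm free}$ be the traffic when all capacity goes to one free tier. Let $d_{\rm both}$ be the supremum over feasible one-zone tariffs that have, besides the null tier, at most one free tier and one paid tier.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$d_{\rm free}\ge \tfrac12\,d^A\qquad\text{and}\qquad d_{\rm both}\ge\big(1-\tfrac1e\big)d^A .$$

The second bound uses only the two peering types of [1]. The benchmark can give every application its own congestion level. The paid tier helps users even though its revenue does not count in $W$, because its price rations good quality in favor of the CPs whose traffic responds most to it.

### B. Profit and Weighted Objectives

For $\mu>0$, define the *proportional tariff*

$$T_\mu=\{(\phi,\ \mu H(\phi)-m):\ \mu H(\phi)\ge b^*\}\cup\{(1,0)\}.$$

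Every tier yields the same gross payment $\mu$ per unit of capacity. Tiers whose gross price would fall below $b^*$ are not offered.

**Theorem 2.** *Under Assumptions 1 and 2 and the peak condition,*

$$V_1\ge\tfrac12V^A\qquad\text{and}\qquad V_2\ge\big(1-\tfrac1e\big)V^A .$$

*The second bound holds even if each zone posts a proportional tariff or only the null tier.*

The family $T_\mu$ does not depend on the gain functions. The traffic mix affects only the choice of two values of $\mu$ and the sizes of the zones. The lowest admissible peering price, $b^*-m$, is determined by $F$, $m$ and $\gamma$. When it is zero and $\mu H(1)<m$, the tariff $T_\mu$ contains a free tier.

For total welfare, neither the peak condition nor independence has to be assumed.

**Corollary 1.** *Let $\gamma=1$ and let Assumption 1 hold. Suppose only that $v$ has a finite mean and a continuous conditional distribution given $(w,G)$. Then the conclusions of Theorem 2 hold with $b^*=b_0$.*

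### C. Limits of Blind Schemes

**Theorem 3.** *Fix any $H$ satisfying Assumption 1, and any $m>0$, $\gamma\in[0,1]$ and $\varepsilon>0$.*

1. *There is a market satisfying Assumptions 1 and 2 and the peak condition, with finitely many smooth gain functions, in which every feasible blind scheme has*
$$d\le(1-1/e+\varepsilon)\,d^A\qquad\text{and}\qquad J\le(1-1/e+\varepsilon)\,V^A .$$
2. *There is a market with two smooth gain functions in which $d_{\rm free}\le(1/2+\varepsilon)\,d^A$.*

In part 1, CP values are small and spread over many orders of magnitude. Almost every CP then finds each price either negligible or prohibitive, so its choice barely depends on its traffic type. The distribution belongs to the power family used in the simulations of [1]. It is not regular, and we do not claim that $1-1/e$ is optimal within the regular class.

**Summary of Implications:** With fixed capacity and under the conditions of Theorems 1 and 2, discrimination by application improves the best attainable objective by a factor of at most $e/(e-1)\approx1.58$. For user welfare, offering both peering types is worst-case optimal among all blind schemes, and offering free peering alone is not. These statements compare optima of the same objective. They do not say that a profit-maximizing IAP will choose the scheme that is best for users.

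## IV. Sensitivities of the Guarantees

We now vary the distribution of CP values (Section IV-A) and let the IAP choose its capacity (Section IV-B). Assumptions 1 and 2 remain in force.

### A. Distribution of CP Values

When the revenue curve has several peaks, a continuum of tiers can let CPs retreat to prices that earn little. A sparse list of tiers limits this loss.

**Theorem 4.** *Without the peak condition, $V_1\ge V^A/6$ when $\gamma=0$, and $V_1\ge V^A/8$ for every $\gamma\in[0,1]$.*

At the other extreme, some common distributions make knowledge of the traffic type worthless.

**Theorem 5.** *Suppose that the support of $F$ is an interval starting at $0$, on which $F$ has a density $f$ with $(1-F(v))/f(v)=a_0+a_1v$, where $a_0>0$ and $a_1<1$. If $m\le(1-\gamma)a_0$, then for some $\lambda>0$ the single tariff*

$$q(\phi)=\frac{(1-\gamma)a_0-m+\lambda H(\phi)}{1-(1-\gamma)a_1},\qquad \phi\in(0,1),$$

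*is feasible and attains $V^A$.*

These are the generalized Pareto distributions, which include the uniform and the exponential. The optimal tariff depends on the traffic mix only through the number $\lambda$.

### B. Purchased Capacity

Suppose that the IAP buys any amount of capacity at a unit cost $\lambda>0$ and maximizes the net profit $U-\lambda C$. Here $m=p-k$. The preceding bounds do not apply, since a constant fraction of revenue need not cover the cost of capacity.

**Theorem 6.**

1. *If tier prices may be negative, there are two tariffs, depending only on $F$, $m$ and $\lambda H$, such that for every traffic mix one of them earns at least $1/480$ of the optimal aware net profit. Their non-null tiers have prices at least $k-p$, so no price is negative when $p\le k$.*
2. *If prices must be nonnegative, then for every $H$, $p>k$ and $\varepsilon>0$ there are a market and a cost $\lambda$ such that the optimal aware net profit is positive and every blind scheme earns at most $\varepsilon$ times as much.*

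When users pay a positive margin, the IAP wants to carry the traffic of CPs that can pay almost nothing. Only a rebate can then reliably steer the congestion-tolerant ones to a tier that uses less capacity.

**Summary of Implications:** With fixed capacity, the loss from blindness is bounded for every distribution allowed by Assumption 2. With purchased capacity, an unbounded loss of profit requires both blindness and a floor on prices. A regulator that imposes an application-agnostic rule may therefore wish to allow rebates.

## V. Related Work

The closest work is that of Wang, Xu and Ma [1], whose two-sided model we extend. They derive necessary conditions for optimality, and sufficient conditions for pure or hybrid peering, with two tiers and one gain function. Tiered tariffs are a form of Paris Metro Pricing [4], whose viability was studied by Chau et al. [5]. Zou et al. [6] find the optimal menu in a one-sided market where all customers share one congestion-response function. Ma and Misra [7] allow heterogeneous CPs in a two-class system. None of these papers bounds the loss against application-aware contracts.

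Van Schewick [2] advocates application-agnostic regulation, and Peha [3] examines the benefits and risks of traffic discrimination. Peitz and Schuett [8] compare neutrality regimes when content differs in its sensitivity to delay. Mendelson and Whang [9] show that prices can induce efficient self-selection in a priority queue. Theorem 3 shows that efficient self-selection can fail once users also value the traffic and prices cannot be negative. Bergemann et al. [17] bound the gain from third-degree price discrimination for a single good with concave profit functions, a setting with no choice of quality.

Several of our tools come from mechanism design. The treatment of a single traffic type follows Mussa and Rosen [10], Myerson [11] and Wilson's pricing of increments [12]. Theorem 5 is in the spirit of Armstrong's cost-based tariffs [13]. The one-zone bound in Theorem 2 adapts the monopoly-reserve argument of Hartline and Roughgarden [14]. The integral that produces $1-1/e$ is familiar from first-price auctions, as analyzed by Syrgkanis and Tardos [15] and Hartline, Hoy and Taggart [16]. The latter obtain $1-1/e$ for welfare and half of that for revenue with regular values. We apply the integral to the seller's choice of tariff. Randomly shifted geometric grids are standard, and the sequence in Theorem 6 resembles the discretizing sequences of interpolation theory [18].

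To our knowledge, the guarantees for arbitrary traffic mixes and the matching bound against all blind schemes are new.

## VI. Conclusions

We have bounded the value of discriminating by application in a two-sided congested network where CP values are independent of traffic types. With fixed capacity, the worst-case ratio of blind to aware performance is exactly $1-1/e$ for user welfare, for total welfare, and for profit under the peak condition. Two tiers suffice for the first objective and two zones for the others.

The constants $1/6$, $1/8$ and $1/480$ are not claimed to be tight. We also leave open the exact one-zone constant in Theorem 2, which lies between $1/2$ and $1-1/e$.

## Appendix

We begin with a lemma used in both Theorems 1 and 2.

**Lemma 1.** *Let $(C_\mu,J_\mu)$, $\mu>0$, be nonnegative pairs with $J_\mu$ bounded and $J_\mu\ge\mu C_\mu$. Suppose that*

$$V\le\lambda c+\int_0^1J_{\lambda/a}\,da\qquad\text{for all }\lambda>0. \tag{1}$$

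*Consider mixtures of at most two pairs, taken from the family or equal to $(0,0)$, whose average $C$ is at most $c$. The supremum of their average $J$ is at least $(1-1/e)V$.*

*Proof.* Let $\hat V(c')$ be the supremum over all finite mixtures with average $C$ at most $c'$. Choosing the weights is a linear program with two constraints, so two pairs suffice.

The function $\hat V$ is bounded, concave and nondecreasing. Let $\lambda_0\ge0$ be a supergradient at $c$, and put $A=\hat V(c)-\lambda_0c\ge0$. Then

$$J_\mu\le\hat V(C_\mu)\le A+\lambda_0C_\mu\le A+(\lambda_0/\mu)J_\mu .$$

If $\lambda_0=0$, letting $\lambda\to0$ in (1) gives $V\le\hat V(c)$. Otherwise take $\Lambda=e/(e-1)$ and $\lambda=\Lambda\lambda_0$. Then

$$V\le\Lambda\lambda_0c+\int_0^1\frac{A\,da}{1-a/\Lambda}=\Lambda(\lambda_0c+A)=\Lambda\hat V(c).\qquad\blacksquare$$

**Proof of Theorem 1:** Put $\bar G=\mathbb E\,G$. Under pure free peering the congestion level $\phi_0$ solves $H(\phi_0)\bar G(\phi_0)=c$. Considering $\phi\ge\phi_0$ and $\phi<\phi_0$ separately gives

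$$G(\phi)\le G(\phi_0)+G(\phi)H(\phi)/H(\phi_0).$$

Averaging yields $d^A\le\bar G(\phi_0)+c/H(\phi_0)=2d_{\rm free}$.

For the second bound, define $\phi_\mu$ by $H(\phi_\mu)=1/\mu$, with $\phi_\mu=1$ if $1/\mu<H(1)$. A free tier at this level has traffic $J_\mu=\bar G(\phi_\mu)$ and uses capacity $C_\mu=J_\mu/\mu$. We have $G(\phi_{\lambda/a})\ge G(\phi)$ whenever $a\ge\lambda H(\phi)$. Hence

$$(1-\lambda H(\phi))G(\phi)\le\int_0^1G(\phi_{\lambda/a})\,da ,$$

and (1) holds with $V=d^A$. By Lemma 1, it suffices to match any mixture of two levels by a two-tier tariff. Let the levels be $\phi_h<\phi_l\le1$, with weight $t\in(0,1)$ on $\phi_h$. In all other cases the mixture is a single tier.

Offer $\phi_l$ for free and $\phi_h$ at price $q$. Put $\delta_G=1-G(\phi_l)/G(\phi_h)\in(0,1]$. A CP of type $G$ upgrades with probability $r_G=1-F(q/\delta_G)$. An upgrade adds capacity and traffic, respectively,

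$$\Delta_G=H(\phi_h)G(\phi_h)-H(\phi_l)G(\phi_l)>0\quad\text{and}\quad \Delta_Ge_G,\qquad e_G=\frac{\delta_G}{H(\phi_h)-H(\phi_l)+\delta_GH(\phi_l)} .$$

As $q$ runs from $0$ to $\infty$, $r_G$ falls continuously from $1$ to $0$. Choose $q$ with $\mathbb E[\Delta_Gr_G]=t\,\mathbb E\Delta_G$. The tariff then uses the same capacity as the mixture.

Both $r_G$ and $e_G$ are nondecreasing functions of $\delta_G$. Their covariance under the weights $\Delta_G$ is therefore nonnegative, which gives $\mathbb E[\Delta_Ge_Gr_G]\ge t\,\mathbb E[\Delta_Ge_G]$. So the tariff carries at least as much traffic as the mixture. $\blacksquare$

**Proof of Theorem 2:** We set up two identities and then prove three lemmas.

Fix $(w,G)$ and an aware scheme. Let $x(\theta)$ and $u(\theta)$ be the expected gain and the utility, per unit of demand, at gross value $\theta\ge m$. Incentive compatibility implies that $x$ is nondecreasing and that $u(\theta)=u(m)+\int_m^\theta x$ [11]. For $z\in(0,1)$ put $\sigma(z)=\inf\{\theta\ge m:x(\theta)\ge z\}$. For almost every CP,

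$$x(\theta)=\int_0^1\mathbf 1\{\theta>\sigma(z)\}\,dz,\qquad u(\theta)=u(m)+\int_0^1(\theta-\sigma(z))_+\,dz .$$

A CP contributes $\theta x-(1-\gamma)u$ to $J$. With the convention $\Phi(\infty)=Q(\infty)=0$, the type therefore contributes

$$J_G=\int_0^1\Phi(\sigma(z))\,dz-(1-\gamma)u(m). \tag{2}$$

Here $u(m)\ge0$, with equality for a tariff with nonnegative prices.

For $t\ge0$ let $\pi(t)=\max_\phi(t-H(\phi))G(\phi)$, and let $\xi(t)$ be the gain at a maximizer. Every such selection is nondecreasing, tends to $1$, and satisfies $\pi(t)=\int_0^t\xi$. Put $y(z)=\inf\{t\ge0:\xi(t)\ge z\}$. Then

$$\pi(t)=\int_0^1(t-y(z))_+\,dz, \tag{3}$$

and for $t>y(z)$ every maximizer has gain at least $z$. Finally, define

$$R(t)=\sup_{b\ge\max(t,m)}[\Phi(b)-tQ(b)],\qquad L(\lambda)=\mathbb E\int_0^1R(\lambda y(z))\,dz ,$$

where the expectation is over traffic types.

**Lemma 2.** *With or without the peak condition, every aware scheme satisfies $J-\lambda C\le L(\lambda)$ for all $\lambda>0$. Hence $V^A\le\lambda c+L(\lambda)$.*

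*Proof.* A lottery with expected gain $x$ uses expected capacity at least $tx-\pi(t)$, for every $t\ge0$. For $x>0$, taking $t=y(x)$ in (3) makes this bound $\int_0^xy(z)\,dz$. The type therefore uses capacity $C_G\ge\int_0^1y(z)Q(\sigma(z))\,dz$. By (2),

$$J_G-\lambda C_G\le\int_0^1\big[\Phi(\sigma(z))-\lambda y(z)Q(\sigma(z))\big]dz .$$

Write $t=\lambda y(z)$ and $\sigma=\sigma(z)$. If $\sigma\ge t$, the integrand is at most $R(t)$ by definition. If $m\le\sigma<t$, it equals

$$\mathbb E\big[\big((1-\gamma)(\sigma-t)+\gamma(\theta-t)\big)\mathbf 1\{\theta>\sigma\}\big]\le\gamma\,\mathbb E(\theta-t)_+=\Phi(t)-tQ(t)\le R(t).\qquad\blacksquare$$

**Lemma 3.** *Assume the peak condition, and let $(C_\mu,J_\mu)$ be the capacity and value of $T_\mu$. Then $J_\mu\ge\mu C_\mu$ and $L(\lambda)\le\int_0^1J_{\lambda/a}\,da$.*

*Proof.* The first claim follows from $J_\mu=\mu C_\mu+\gamma\Pi$.

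Under $T_\mu$ a CP with $\theta<b^*$ sends no traffic, so $\sigma(z)\ge b^*$. Now let $\theta>\max(b^*,\mu y(z))$, and let $\phi'$ attain $\pi(\theta/\mu)$. Then $G(\phi')\ge z$.

- If $\phi'$ is offered, the CP's choice also attains $\pi(\theta/\mu)$, and so has gain at least $z$.
- If not, then $\mu H(\phi')<b^*$. The tier with gross price $b^*$ exists and gives positive utility. Every non-null tier is less congested than $\phi'$, so the chosen gain is again at least $z$.

Thus $b^*\le\sigma(z)\le\max(b^*,\mu y(z))$. Put $\Phi^*(t)=\Phi(\max(b^*,t))$. By (2) and the peak condition,

$$J_\mu\ge\mathbb E\int_0^1\Phi^*(\mu y(z))\,dz .$$

It remains to show that $R(t)\le\int_0^1\Phi^*(t/a)\,da$. At $t=0$ both sides equal $\Phi(b^*)$. Let $t>0$ and $b\ge\max(t,m)$. For $\tau\le b$ we have $\Phi^*(\tau)\ge\Phi(b)$. For $\tau\ge b$ we have $\Phi^*(\tau)\ge\Phi(\tau)\ge\gamma\,\mathbb E[\theta\mathbf 1\{\theta>\tau\}]$. Splitting the integral at $b$ gives

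$$\int_0^1\Phi^*(t/a)\,da=t\int_t^\infty\frac{\Phi^*(\tau)}{\tau^2}\,d\tau\ge\Big(1-\frac tb\Big)\Phi(b)+\frac tb\,\gamma\,\mathbb E(\theta-b)_+=\Phi(b)-tQ(b).\qquad\blacksquare$$

Let $V^+\le V_1$ be the supremum of $J$ over feasible single tariffs whose non-null tiers have gross prices at least $b_0$.

**Lemma 4.** *Suppose that a tariff has value $J$, offers a best tier at every real $\theta$, and has gross prices $b\ge\max(b_0,\nu H(\phi))$ on its non-null tiers, where $\nu>0$. Then $V^+\ge\min(J,\nu c)$.*

*Proof.* If the tariff is feasible, there is nothing to prove. Otherwise multiply the gross prices of its non-null tiers by $a\ge1$. A CP with gross value $\theta$ now chooses as one with gross value $\theta/a$ would have chosen before.

For each $G$ the chosen gain is monotone in $\theta/a$. It is therefore unique and continuous outside a countable set, which has probability zero. A CP's capacity use is a continuous function of its gain and is at most $\theta_+/(a\nu)$. By dominated convergence, total capacity is continuous in $a$ and tends to zero. At some $a$ it equals $c$, and gross payments alone are then at least $\nu c$. $\blacksquare$

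We can now finish the proof of Theorem 2. Since $J_\mu\le\mathbb E\theta_+$, Lemmas 2 and 3 verify the hypotheses of Lemma 1 with $V=V^A$. This proves the two-zone bound.

For $\mu>V^+/c$, Lemma 4 gives $J_\mu\le V^+$. Hence $V^A\le\lambda c+V^+$ for every $\lambda>V^+/c$, and

$$V^A\le2V^+ . \tag{4}$$

This proves the one-zone bound. $\blacksquare$

**Proof of Corollary 1:** Define $Q$, $\Phi$ and $R$ from the conditional distribution of $v$ given $(w,G)$. For $\gamma=1$ we have $\Phi(b)=\mathbb E[\theta\mathbf 1\{\theta>b\}\mid w,G]$, which is nonincreasing for $b\ge0$. So $b^*=b_0$ serves for all types. Lemmas 2 and 3 were proved type by type, and Lemma 4 uses only conditional continuity and the finite mean. The proof of Theorem 2 therefore applies unchanged. $\blacksquare$

**Proof of Theorem 3:** We use a construction that will also serve for Theorem 6.

**Lemma 5.** *Let $m>0$, $\eta\in(0,1)$ and $\delta\in(0,1/2)$. There are $\beta>0$, a finite mix of smooth gain functions, and a distribution $F$ satisfying the peak condition, such that:*

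*(a) every blind scheme has $d-\beta C\le\eta+2\delta$ and $J\le m(d+\delta)$;*

*(b) some aware scheme without payments has $d\ge1-\delta$ and $\beta C\le1-\eta-\eta\ln(1/\eta)+2\delta$.*

*Proof.* Choose $\beta$ with $\beta H(1)<\delta$. Take $n$ types of equal weight, and put $h_i=(1-\eta n/i)_+$ for $i=1,\dots,n$. Choose smooth gain functions with

$$G_i(\phi)\le\delta\ \text{ if }\beta H(\phi)\le h_i,\qquad G_i(\phi)\ge1-\delta\ \text{ if }\beta H(\phi)\ge h_i+\delta. \tag{5}$$

Serve type $i$ for free at the level where $\beta H=h_i+\delta$. The mean of the $h_i$ tends to $\int_\eta^1(1-\eta/z)\,dz=1-\eta-\eta\ln(1/\eta)$. So (b) holds for large $n$, which we now fix.

Put $f_i=(1-\beta H)_+G_i$, extended continuously by $f_i(0)=0$. If $h=\beta H(\phi)<1$, the fraction of types with $h_i<h$ is at most $\eta/(1-h)$. Therefore

$$\frac1n\sum_if_i(\phi)\le\eta+\delta\qquad\text{for all }\phi. \tag{6}$$

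Choose a grid $0=t_0<\dots<t_K=1$ such that each $f_i$ varies by at most $\delta/2$ over any two adjacent cells. Choose $\zeta\in(0,1)$ with $G_i(t_{j+1})\le(1-\zeta)G_i(t_j)$ for all $i$ and all $j<K$. Let $F(v)=(v/m)^a$ on $[0,m]$, where $0<a\le\delta$ and $K(1-\zeta^a)\le\delta/2$.

For $x=v/m\in(0,1)$,

$$\Phi'(m+v)\le1-x^a-ax^{a-1}\le a\big(\ln(1/x)-x^{-1/2}\big)\le0,$$

so the peak condition holds with $b^*=m$. Also $P+\gamma\Pi\le\mathbb Ev\le m\delta$, which gives $J\le m(d+\delta)$.

Now take any tariff. Let $q_j$ be the infimum of the prices of its tiers with $\phi\le t_j$. Thus $q_0=\infty$ and $q_K=0$. Call $v$ *exceptional* if $q_j\le v\le q_j/\zeta$ for some $j\ge1$. Each such interval has probability at most $1-\zeta^a$, so exceptional values have probability at most $\delta/2$.

For any other $v$, let $j$ be the least index with $q_j\le v$. Then $q_j<\zeta v$. Tiers with $\phi\le t_{j-1}$ give negative utility. If $j<K$, some tier gives type $i$ more than

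$$(1-\zeta)vG_i(t_j)\ge vG_i(t_{j+1}).$$

Since prices are nonnegative, that tier beats every tier with $\phi\ge t_{j+1}$. So all types with value $v$ choose a level in a cell adjacent to $t_j$.

By (6), these CPs contribute on average at most $\eta+3\delta/2$ to $d-\beta C$. An exceptional CP contributes at most $1$. This proves (a) for one tariff. Both inequalities are preserved by averaging over zones. $\blacksquare$

For part 1 of Theorem 3, take $\eta=1/e$ and $\beta c=1-2/e+2\delta$. By (b), $d^A\ge1-\delta$ and $V^A\ge m(1-\delta)$. By (a), every feasible blind scheme has $d\le1-1/e+4\delta$ and $J\le m(1-1/e+5\delta)$.

For part 2, use (5) with two equally weighted types, $h_1=0$ and $h_2=1$, and let $\beta c=1/2+\delta$. As before, $d^A\ge1-\delta$. A single tier with $\beta H\le1$ carries at most $(1+\delta)/2$. A feasible single tier with $\beta H>1$ carries at most $\beta c$.

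Taking $\delta$ small proves both parts. $\blacksquare$

**Proof of Theorem 4:** First let $\gamma=0$, so that $J$ is the total gross payment. Put

$$\rho(t)=\max_{b\ge\max(t,b_0)}\Phi(b),\qquad h(z)=H(G^{-1}(z)).$$

For $t>y(z)$, a maximizer in $\pi(t)$ has $G(\phi)\ge z$ and $H(\phi)\le t$. Hence $h(z)\le y(z)$. Since $R\le\rho$ and $\rho$ is nonincreasing,

$$L(\lambda)\le\mathbb E\int_0^1\rho(\lambda h(z))\,dz. \tag{7}$$

If $\rho(0)=0$, Lemma 2 gives $V^A=0$. Assume from now on that $\rho(0)>0$.

*A random tariff.* Fix $\lambda>0$. Draw $\omega$ uniformly from $[0,1]$. Independently, draw $a\in[3/4,1]$ with density $1/(a\ln(4/3))$. For $j\ge0$ let $\rho_j=\rho(0)16^{-j-\omega}$, and let $\beta_j$ be the largest $b\ge b_0$ with $\Phi(b)=\rho_j$. The $\beta_j$ increase, so $Q(\beta_{j+1})\le Q(\beta_j)/16$.

Tier $j$ has congestion level given by $\lambda H(\phi_j)=\beta_j$, and gross price

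$$b_0+a(\beta_j-b_0)\ge a\beta_j\ge\tfrac34\lambda H(\phi_j).$$

Omit tier $j$ if $\beta_j\le\lambda H(1)$. If the tiers converge, add their limit, so that a best tier always exists.

*Its value.* Fix $G$ and put $g_j=G(\phi_j)$, with $g_j=0$ for omitted tiers and $g_{-1}=0$. Suppose that $(1-a)g_j>g_{j-1}$. A CP with $\theta>\beta_j$ obtains at least $(1-a)(\theta-b_0)g_j$ from tier $j$. It obtains at most $(\theta-b_0)g_{j-1}$ from any lower tier or the null tier. It therefore chooses tier $j$ or a higher one, and its gross payment is at least $a\beta_jg_j$.

The interval $(\beta_j,\beta_{j+1}]$ has probability at least $\frac{15}{16}Q(\beta_j)$. Hence

$$J_G\ge\frac{15}{16}\sum_j\rho_j\,a\,g_j\,\mathbf 1\{(1-a)g_j>g_{j-1}\}.$$

The average over $a$ of $ag_j\mathbf 1\{(1-a)g_j>g_{j-1}\}$ equals $(g_j/4-g_{j-1})_+/\ln(4/3)$. Moreover,

$$\sum_j\rho_j\big(g_j/4-g_{j-1}\big)=\frac3{16}\sum_j\rho_jg_j .$$

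Next, $g_j=\int_0^1\mathbf 1\{\lambda h(z)\le\beta_j\}\,dz$, and $t\le\beta_j$ holds exactly when $\rho_j\le\rho(t)$. The average over $\omega$ of $\sum_j\rho_j\mathbf 1\{\rho_j\le\rho(t)\}$ is $\rho(t)/\ln16$. Together with (7), these facts show that the expected value of the random tariff is at least

$$\frac{45}{256\,\ln16\,\ln(4/3)}\,L(\lambda)\ge\frac{L(\lambda)}{4.54}.$$

*Feasibility.* If $\lambda>4V^+/(3c)$, Lemma 4 with $\nu=3\lambda/4$ shows that every realization has value at most $V^+$. So $L(\lambda)\le4.54\,V^+$. Lemma 2 now gives $V^A\le(4/3+4.54)V^+\le6V^+$.

*General $\gamma$.* Keep $m$ fixed and display the dependence on $\gamma$. Every scheme has $J(\gamma)=(1-\gamma)J(0)+\gamma J(1)$. The tariffs that define $V^+$ have $0\le J(0)\le J(1)$. Hence $V^+(\gamma)\ge V^+(0)$ and $V^+(\gamma)\ge\gamma V^+(1)$. The peak condition always holds at $\gamma=1$, so (4) applies there. Thus

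$$V^A(\gamma)\le6(1-\gamma)V^+(0)+2\gamma V^+(1)\le8V^+(\gamma).\qquad\blacksquare$$

**Proof of Theorem 5:** Put $A=1-(1-\gamma)a_1>0$ and $B=(1-\gamma)a_0-m\ge0$. The envelope formula and Fubini's theorem give $\Pi\ge\mathbb E[(a_0+a_1v)x]$ for every aware scheme. Equality holds when CPs of value zero have zero utility. Hence

$$J-\lambda C\le\mathbb E\big[(Av-B-\lambda H(\phi))G(\phi)\big].$$

The stated tariff has nonnegative prices, so it attains equality. Under it, each CP maximizes $(Av-B-\lambda H(\phi))G(\phi)/A$. The tariff therefore maximizes $J-\lambda C$ over all aware schemes.

If $\Pr(Av>B)=0$, no traffic is sent and $V^A=0$. Otherwise, by the argument of Lemma 4, the tariff's capacity is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. As $\lambda\to0$, the gain chosen by each CP with $Av>B$ tends to $1$, so capacity tends to infinity by Fatou's lemma. At a $\lambda$ with $C=c$, the tariff is optimal. $\blacksquare$

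**Proof of Theorem 6:** For part 2, apply Lemma 5 with $\lambda=m\beta$. Blind net profit is at most $m(\eta+3\delta)$. Aware net profit is at least $m(\eta+\eta\ln(1/\eta)-3\delta)$. Letting $\delta\to0$ and then $\eta\to0$ sends the ratio to zero.

For part 1, write $h=\lambda H(\phi)$ for the unit cost of a tier, and put $\ell_b(t)=(b-t)Q(b)$. Then $R(t)=\max_b\ell_b(t)$ for $t\ge0$. This function is convex and nonincreasing, and tends to zero. It is positive exactly when $t<\bar\theta$, where $\bar\theta\le\infty$ is the top of the support of $\theta$. By Lemma 2, aware net profit is at most $L(\lambda)$. We may assume that $\bar\theta>0$.

*Step 1: a sequence of prices.* Put $t_0=0$. Given $t_{j-1}<\bar\theta$, consider the pairs $(t,b)$ with

$$t\ge t_{j-1},\qquad \ell_b(t)=R(t),\qquad \ell_b(t_{j-1})\ge R(t_{j-1})/9 .$$

They form a nonempty compact set, because the last condition bounds $b$ and forces $Q(b)>0$, whence $t\le b$. Let $(t_j,\beta_j)$ be a pair with the largest $t$. Then $t_j<\beta_j<\bar\theta$.

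Every $t\ge t_{j-1}$ with $R(t)\ge R(t_{j-1})/9$ belongs to such a pair. Hence $R(t_j)\le R(t_{j-1})/9$, and $t_j$ increases strictly to $\bar\theta$. Optimal prices are nondecreasing in cost, so the $\beta_j$ are nondecreasing. Write $\ell_j=\ell_{\beta_j}$, $Q_j=Q(\beta_j)$ and $I_j=[t_{j-1},t_j]$.

Suppose that $b\ge\beta_j$ and $\ell_b(t_j)\le\kappa\,\ell_j(t_j)$. Then $Q(b)\le\kappa Q_j$, and therefore $\ell_b(t)\le\kappa\,\ell_j(t)$ for all $t\le t_j$. This applies with $\kappa=1$ to every $b\ge\beta_j$. By the maximality of $t_{j+1}$, it applies with $\kappa=1/9$ to $b=\beta_{j+2}$. Consequently $Q_{j+2}\le Q_j/9$, and

$$\ell_j(t)\le3^{\,i-j}\ell_i(t)\qquad\text{if }t\le t_i,\ i<j,\text{ and }j-i\text{ is even}. \tag{8}$$

*Step 2: the aware bound.* Fix $G$. Let $A_j$ be the maximum of $\ell_j(h)G(\phi)$ over levels with $h\in I_j$, or zero if there are none. Since $A_j\le R(t_{j-1})$, the sum $\sum_jA_j$ is finite.

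By convexity, $R(t)=\int(\tau-t)_+\,\chi(d\tau)$ for a measure $\chi$ on $(0,\bar\theta]$. By (3),

$$\int_0^1R(\lambda y(z))\,dz=\int\max_\phi\,(\tau-h)G(\phi)\,\chi(d\tau).$$

The ratio $(\tau-h)/\ell_j(h)$ is monotone in $h$ on $I_j$, and the intervals $I_j$ cover $[0,\bar\theta)$. So the integrand on the right is at most

$$\sum_jA_j\Big[\frac{(\tau-t_{j-1})_+}{\ell_j(t_{j-1})}+\frac{(\tau-t_j)_+}{\ell_j(t_j)}\Big].$$

The two fractions integrate to at most $9$ and exactly $1$. Thus $L(\lambda)\le10\,\mathbb E\sum_jA_j$.

*Step 3: two tariffs.* The odd tariff offers each level with $h\in I_j$, for odd $j$, at gross price $(h+\beta_j)/2$. The even tariff does the same for even $j$. Gross prices are nonnegative, so $q\ge-m=k-p$. A CP choosing such a tier yields net profit $(\beta_j-h)G(\phi)/2\ge0$.

Fix one of the two tariffs, and restrict all indices to its parity. Let $\Theta_j=\{\theta\ge\beta_j:Q(\theta)\ge Q_j/2\}$. This set has probability $Q_j/2$ and lies below $\beta_{j+2}$, so the sets are disjoint. For $\theta\in\Theta_j$ and $h\le t_j$, the inequality $\ell_\theta(h)\le\ell_j(h)$ gives

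$$\theta-h\le2\ell_j(h)/Q_j=2(\beta_j-h). \tag{9}$$

A CP in $\Theta_j$ can obtain utility at least $A_j/(2Q_j)$. By (8) and (9), a tier with $h\in I_i$ and $i<j$ gives it at most $2\cdot3^{\,i-j}A_i/Q_j$. Call $j$ *good* if

$$A_j>4\sum_{i<j}3^{\,i-j}A_i .$$

If $j$ is good, the CP chooses a tier with $h\in I_i$ for some $i\ge j$. There $\theta-h\le2(\beta_i-h)$, by (9) if $i=j$ and by $\theta<\beta_i$ otherwise. Its utility is then at most $\frac32(\beta_i-h)G(\phi)$, which is three times the IAP's net profit from it. So $\Theta_j$ contributes net profit at least

$$\frac{Q_j}2\cdot\frac13\cdot\frac{A_j}{2Q_j}=\frac{A_j}{12}.$$

The indices that are not good account for at most $4(1/9+1/81+\cdots)=1/2$ of the sum of the $A_j$ of this parity. The two tariffs together therefore earn at least $\frac1{24}\mathbb E\sum_jA_j$, where the sum now runs over all $j$. By Step 2, the better one earns at least $L(\lambda)/480$. $\blacksquare$

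## References

[1] X. Wang, Y. Xu, and R. T. B. Ma. Paid peering, settlement-free peering, or both? arXiv:1801.00095, 2018.

[2] B. van Schewick. Network neutrality and quality of service: What a nondiscrimination rule should look like. *Stanford Law Review*, 67(1), 2015.

[3] J. M. Peha. The benefits and risks of mandating network neutrality, and the quest for a balanced policy. *International Journal of Communication*, 1:644–668, 2007.

[4] A. Odlyzko. Paris Metro Pricing for the Internet. In *Proceedings of ACM EC*, 1999.

[5] C.-K. Chau, Q. Wang, and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. arXiv:1507.02132, 2015.

[6] M. Zou, R. T. B. Ma, X. Wang, and Y. Xu. On optimal service differentiation in congested network markets. In *Proceedings of IEEE INFOCOM*, 2017. arXiv:1701.04076.

[7] R. T. B. Ma and V. Misra. The public option: A nonregulatory alternative to network neutrality. *IEEE/ACM Transactions on Networking*, 21(6):1866–1879, 2013.

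[8] M. Peitz and F. Schuett. Net neutrality and inflation of traffic. *International Journal of Industrial Organization*, 46, 2016.

[9] H. Mendelson and S. Whang. Optimal incentive-compatible priority pricing for the M/M/1 queue. *Operations Research*, 38(5), 1990.

[10] M. Mussa and S. Rosen. Monopoly and product quality. *Journal of Economic Theory*, 18(2), 1978.

[11] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[12] R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.

[13] M. Armstrong. Multiproduct nonlinear pricing. *Econometrica*, 64(1), 1996.

[14] J. D. Hartline and T. Roughgarden. Simple versus optimal mechanisms. In *Proceedings of ACM EC*, 2009.

[15] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *Proceedings of ACM STOC*, 2013.

[16] J. Hartline, D. Hoy, and S. Taggart. Price of anarchy for auction revenue. In *Proceedings of ACM EC*, 2014. arXiv:1404.5943.

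[17] D. Bergemann, F. Castro, and G. Weintraub. Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior*, 131, 2022. arXiv:1912.05164.

[18] Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces*, Vol. I. North-Holland, 1991.
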